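\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{tikz}

\newtheorem{deff}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{ex}{Example}

\newcommand{\E}{\mathrm{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\cx}{\preceq_{cx}}
\newcommand{\sm}{\preceq_{sm}}
\newcommand{\st}{\preceq_{st}}
\newcommand{\sha}{\preceq_{sha}}

\begin{document}
\title{Convex ordering across tree shapes for Poisson and\\ totally positive Markov random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
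\maketitle

\begin{abstract}
For tree-structured Markov random fields (MRFs) with a common Poisson marginal and binomial thinning along edges, C\^ot\'e, Cossette and Marceau gave a sufficient condition under which moving one branch of the tree increases the sum of the components in convex order. We strengthen this theorem. First, we find the condition that is necessary and sufficient for the ordering to hold at every Poisson mean. Second, we show that polarization, which moves many branches at once, always increases nonnegatively weighted sums in convex order. This holds for the Poisson family with arbitrary edge parameters, and for MRFs with a common integrable marginal and a common symmetric edge density that is totally positive of order two. For strictly positive densities on a finite set, total positivity is also necessary if increasing relabellings of the states are allowed. In both families, we identify a riskiest network under majorization bounds on the degrees, the weights and, in the Poisson case, the edge parameters, and we rank all its vertices in supermodular order. We also settle two questions of those authors on the Poisson family with equal edge parameters: generalized tree shifts do increase the sum in convex order, and the distribution of the sum does not determine the tree.
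\end{abstract}

\noindent\textbf{Keywords:} dependence trees, convex order, supermodular order, total positivity, polarization, majorization.

\section{Introduction}

When losses spread along the links of a network, the total loss depends on how the links are arranged. Tree-structured Markov random fields (MRFs) with fixed marginal distributions isolate this effect: rewiring the tree changes the variability of the total, but neither the individual risks nor the expected total. \citet{poisson} constructed such a family with Poisson marginals. On a fixed tree, the effect of stronger dependence along the edges is studied there and in \citet{ansari}. Our subject is the effect of the tree itself.

\bigskip

The starting point is Theorem~3 of \citet{source}. Detach a branch from a vertex $v$ and attach it to a vertex $w$. Let $H_v$ and $H_w$ count the vertices that an event starting at $v$ or at $w$ reaches in the rest of the tree. The theorem states that the sum of the Poisson MRF increases in convex order if $H_v$ is stochastically smaller than $H_w$. Chains of such moves define a relation $\sha$ on tree shapes. This result gives only a sufficient condition, moves one branch at a time and concerns one family of distributions. The second restriction is severe: no two different shapes whose degrees all equal $1$ or $3$ are comparable under $\sha$ (Proposition~\ref{prop:antichain}). We are led to three questions.
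\begin{align*}
&\text{Exactly when does moving one branch increase the aggregate risk?}\tag{Q1}\label{Q1}\\
&\text{Which simultaneous moves increase it, and for which MRFs?}\tag{Q2}\label{Q2}\\
&\text{Which network is the riskiest when its degrees and parameters are constrained?}\tag{Q3}\label{Q3}
\end{align*}

For (\ref{Q1}), Theorem~\ref{th:one} shows that the convex ordering holds at every Poisson mean if and only if $H_v$ and $H_w$ are stochastically ordered after an explicit independent random variable, determined by the moving branch, is added to both.

\bigskip

For (\ref{Q2}), we reflect a part of the tree onto a copy of itself and gather the branches and the larger parameters on one side. Our main result, Theorem~\ref{th:polar}, states that this increases every nonnegatively weighted sum in convex order, with no dominance condition to check. It covers the Poisson family with arbitrary edge parameters. It also covers every MRF with a common integrable marginal and a common symmetric edge density that is totally positive of order two (TP$_2$). Theorem~\ref{th:necessity} shows that the TP$_2$ assumption cannot be weakened for strictly positive densities on a finite set, if the values attached to the ordered states are arbitrary. A special case of Theorem~\ref{th:polar} is the ordering under generalized tree shifts, which \citet{source} leave open.

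\bigskip

For (\ref{Q3}), Theorem~\ref{th:greedy} shows, in the same two families, that under majorization bounds the risk is greatest when degrees, weights and edge parameters all decrease in breadth-first order from a root. The underlying shape is the \emph{greedy tree} of extremal graph theory. The closest earlier results we know of, by \citet{schmuck} and \citet{pruss}, concern sums over pairs of vertices and thus compare variances. The convex order compares all stop-loss premiums and all Tail-Values-at-Risk.

\bigskip

Several of our tools are borrowed. Polarization is a classical device for rearrangement inequalities \citep{baernstein}, and \citet{pruss} used it on regular trees. Our treatment of TP$_2$ densities follows the duplicate-variable and reflection arguments of \citet{lebowitz} and \citet{messager}, and rests on the inequality of \citet{fkg}. Recognizing the greedy tree from an exchange property is a standard method; see \citet{schmuck} and \citet{andriantiana}.

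\bigskip

Section~\ref{sect:models} presents the two families. Sections~\ref{sect:one}, \ref{sect:polar} and~\ref{sect:greedy} treat (\ref{Q1}), (\ref{Q2}) and (\ref{Q3}). The longer proofs are in the appendices.

\section{Tree-structured MRFs with fixed marginal distributions}
\label{sect:models}

A \emph{network} is a triple $\W=(\T,\bs\alpha,\bs a)$, where $\T=(\V,\mathcal E)$ is a tree with $d$ vertices, each edge $e$ has a parameter $\alpha_e\in(0,1)$, and each vertex $v$ has a weight $a_v\ge0$. Once a root is chosen, $\pa(v)$ is the parent of $v$. For a random vector $\bs X=(X_v,\,v\in\V)$, we study
\[
S(\W)=\sum_{v\in\V}a_vX_v ,
\]
and we write $M$ for this sum when all weights equal $1$. We consider two models for $\bs X$.

\medskip
\noindent\textbf{Model (P).} This is the family MPMRF$(\lambda,\bs\alpha,\T)$ of \citet{poisson}, with $\lambda>0$. The root variable is Poisson$(\lambda)$. Moving away from the root, with $e=(\pa(v),v)$, the variable $X_v$ is drawn as the sum of a binomial$(X_{\pa(v)},\alpha_e)$ variable and an independent Poisson$(\lambda(1-\alpha_e))$ variable. All marginals are Poisson$(\lambda)$, and the joint distribution does not depend on the root.

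\medskip
\noindent\textbf{Model (K).} Let $\mu$ be a probability measure with finite mean on a Borel set $I\subseteq\mathbb R$. Let $k:I^2\to[0,\infty)$ be measurable and symmetric, with $\int k(s,t)\,\mu(\mathrm dt)=1$ for all $s\in I$. The vector $\bs X$ has density
\begin{equation}\label{eq:density}
\prod_{(u,v)\in\mathcal E}k(x_u,x_v)
\end{equation}
with respect to $\mu^{\otimes\V}$, so $\bs\alpha$ plays no role. We assume that $k$ is TP$_2$, that is,
\begin{equation}\label{eq:tp2}
k(s,t)\,k(s',t')\ge k(s,t')\,k(s',t)\qquad\text{for } s\le s',\ t\le t'.
\end{equation}
Integrating out leaves shows that the restriction of $\bs X$ to a subtree has a density of the same form. In particular, all marginals equal $\mu$. Model (K) includes the Ising models of \citet{ising} with a common marginal and a common nonnegative edge correlation, and standard Gaussian MRFs with a common edge correlation in $[0,1)$. It also includes any continuous integrable marginal combined with a symmetric TP$_2$ copula density.

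\medskip
Whenever two networks are compared, they share the same $\lambda$, or the same $(\mu,k)$.

\begin{deff}[Stochastic orders]
We write $Y\st Y'$, $Y\cx Y'$ or $(Y_1,Y_2)\sm(Y_1',Y_2')$ if the expectation of every nondecreasing, convex or supermodular function, respectively, is at least as large on the right, whenever both expectations exist.
\end{deff}

We use three standard facts \citep[Chapters~1, 3 and~9]{shaked}. These orders are preserved by independent sums and by mixtures. For variables with equal finite means, $\cx$ need only be checked on the functions $\varphi_c(s)=(s-c)_+$, $c\in\mathbb R$. For bivariate vectors with equal marginals, $\sm$ is equivalent to the ordering of all probabilities $\Pr(Y_1>s,Y_2>t)$. Following \citet{source}, we read $(X_v,S)\sm(X_w,S)$ as saying that $v$ contributes less to $S$ than $w$, or is less central.

\bigskip

Model (P) is conveniently described by percolation. Declare each edge $e$ \emph{open} with probability $\alpha_e$, independently, and call \emph{clusters} the components formed by the open edges. The known joint probability generating function \citep[equations (2) and (3)]{source} can be written as
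\begin{equation}\label{eq:pgf}
\E\Big[\prod_{v\in\V}t_v^{X_v}\Big]=\exp\Big(\lambda\,\E\Big[\sum_{C}\Big(\prod_{v\in C}t_v-1\Big)\Big]\Big),
\end{equation}
where $C$ runs over the clusters. Indeed, an event born at $v$ spreads to a set distributed as the cluster of $v$ in the subtree formed by $v$ and its descendants. The number of events born at $v$ is Poisson, with mean $\lambda$ times the probability that $v$ is the vertex of its cluster closest to the root.

Let $a(C)=\sum_{v\in C}a_v$, let $\Phi$ be the set of convex functions $\varphi:\mathbb R\to\mathbb R$ with $\varphi(0)=0$, and put
\[
\Psi_\varphi(\W)=\E\Big[\sum_C\varphi(a(C))\Big],\qquad\varphi\in\Phi .
\]
The next lemma applies the usual comparison of compound Poisson distributions through their jumps.

\begin{lem}\label{lem:psi}
In model (P), let $\W$ and $\W'$ have the same total weight. The following are equivalent:
\begin{enumerate}
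\item[(i)] $S(\W)\cx S(\W')$ for every $\lambda>0$;
\item[(ii)] $\Psi_\varphi(\W)\le\Psi_\varphi(\W')$ for every $\varphi\in\Phi$;
\item[(iii)] $\Psi_{\varphi_c}(\W)\le\Psi_{\varphi_c}(\W')$ for every $c\ge0$.
\end{enumerate}
With unit weights, integer values of $c$ suffice in (iii).
\end{lem}

\begin{proof}
By (\ref{eq:pgf}), $S(\W)$ is compound Poisson with jump measure $\lambda\nu$, where $\nu(A)$ is the expected number of clusters with $a(C)\in A$. Hence $\E[\varphi_c(S(\W))]=\lambda\Psi_{\varphi_c}(\W)+O(\lambda^2)$ as $\lambda\to0$, and (i) implies (iii).

On the finite set consisting of $0$ and the possible cluster weights in either network, any $\varphi\in\Phi$ is a linear function plus a nonnegative combination of the $\varphi_c$ with $c$ in that set. The linear part contributes equally to both networks, so (iii) implies (ii).

Assume (ii). Add mass at $0$ to $\nu$ or $\nu'$ so that both have the same mass $m$; this does not change the compound Poisson distributions. Then $\nu/m$ and $\nu'/m$ are ordered in convex order, and so are the sums of a Poisson$(\lambda m)$ number of independent draws from them.
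\end{proof}

\citet[Section~4]{source} conjecture that, with equal edge parameters, different shapes always give different distributions of $M$. Formula (\ref{eq:pgf}) yields a counterexample. Pairs of trees of the following kind were found by \citet{eisenstat}; see also \citet{aliste}. Only the application to $M$ is ours.

\begin{ex}\label{ex:twins}
Take a path with five vertices and attach $1,1,0,2,2$ leaves to its successive vertices to obtain $\T$. Attach $1,2,1,0,2$ leaves instead to obtain $\T'$. These trees are not isomorphic. Let all edge parameters equal $\alpha$, and put $q=1-\alpha$ and $s=q+\alpha t$.

In $\E[\sum_Ct^{|C|}]$, the isolated leaves contribute $6qt$ for both trees. An interval of $m$ vertices of the path, carrying $\ell$ leaves and bordered by $j$ edges of the path, contributes $\alpha^{m-1}t^mq^js^\ell$. The totals for $m=1,4,5$ are the same for both trees. The terms with $m=2,3$ give the difference
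\[
\alpha t^2\big[q(s^4-s^3)+q^2(s^2-s^3)\big]+\alpha^2t^3q(s^2-s^3)=\alpha t^2qs^2(s-1)(s-q-\alpha t)=0 .
\]
Thus $M$ and $M'$ have the same distribution in model (P), for all $\alpha$ and $\lambda$.
\end{ex}

\section{Moving one branch: an exact criterion}
\label{sect:one}

Deleting an edge $(u,v)$ splits a network into a part $\tau^\dagger$ containing $u$ and a part $\tau^*$ containing $v$. Let $B$ be the weight of the cluster of $u$ in $\tau^\dagger$. For a vertex $z$ of $\tau^*$, let $H_z$ be the weight of the cluster of $z$ in $\tau^*$. With unit weights, $H_z$ is the variable $H_z^{\tau^*_z}$ of \citet{source}. Opening $(u,v)$ merges two independent clusters, so
\begin{equation}\label{eq:attach}
\Psi_\varphi(\W)=\Psi_\varphi(\tau^*)+\Psi_\varphi(\tau^\dagger)+\alpha_{(u,v)}\,\E[\varphi(H_v+B)-\varphi(H_v)-\varphi(B)] .
\end{equation}

\begin{theorem}[Single moves]\label{th:one}
Consider model (P) with unit weights. Let $\T'$ be obtained from $\T$ by replacing $(u,v)$ with an edge $(u,w)$ having the same parameter, where $w$ is a vertex of $\tau^*$. Let $\widehat B$ be independent of $(H_v,H_w)$, with $\Pr(\widehat B=j)=\Pr(B>j)/\E[B]$ for $j=0,1,\dots$ Then
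\[
M\cx M'\ \text{ for every }\lambda>0\qquad\Longleftrightarrow\qquad H_v+\widehat B\st H_w+\widehat B .
\]
\end{theorem}

\begin{proof}
For integers $h$ and $c$, we have $\varphi_c(h+B)-\varphi_c(h)=\sum_{j\ge0}\mathbf 1_{\{B>j\}}\mathbf 1_{\{h+j\ge c\}}$. By (\ref{eq:attach}), the move therefore changes $\Psi_{\varphi_c}$ by
\[
\alpha_{(u,v)}\,\E[B]\,\big(\Pr(H_w+\widehat B\ge c)-\Pr(H_v+\widehat B\ge c)\big).
\]
The result follows from Lemma~\ref{lem:psi}.
\end{proof}

Since $H_v\st H_w$ implies $H_v+\widehat B\st H_w+\widehat B$, Theorem~\ref{th:one} contains Theorem~3 of \citet{source}. If the moving branch is a single vertex, then $\widehat B=0$ and the two conditions coincide. In general, the new one is strictly weaker.

\begin{ex}
Let $\tau^*$ be a series tree with eight vertices whose middle edge $(v,w)$ has parameter $\frac12$. Going outward, let the other parameters be $\frac58,\frac45,\frac14$ on the side of $v$ and $\frac78,\frac37,\frac23$ on the side of $w$. The difference $\Pr(H_w\ge c)-\Pr(H_v\ge c)$ equals $\frac2{16},-\frac1{16},\frac1{16}$ for $c=2,3,4$, and vanishes at other integers. Hence $H_v$ and $H_w$ are not comparable. Let $\tau^\dagger$ be one edge with parameter $\frac12$, so that $\widehat B$ is Bernoulli$(\frac13)$. After $\widehat B$ is added, the differences are $\frac4{48},0,\frac1{48},\frac1{48}$ for $c=2,\dots,5$, and vanish at other integers. Thus $M\cx M'$ for every $\lambda$.
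\end{ex}

\section{Moving many branches: polarization}
\label{sect:polar}

We first show why single moves are not enough. Recall that $\T\sha\T'$ means that, with equal edge parameters and unit weights, $\T'$ is reached from $\T$ by single moves that each satisfy $H_v\st H_w$.

\begin{prop}\label{prop:antichain}
Let $\T$ and $\T'$ be nonisomorphic trees with the same degree sequence, in which no two degrees differ by exactly one. Then $\T$ and $\T'$ are not comparable under $\sha$.
\end{prop}

\begin{proof}
Let $\deg^*$ denote degrees in $\tau^*$. Since $\Pr(H_z=1)=(1-\alpha)^{\deg^*z}$, the condition $H_v\st H_w$ forces $\deg^*v\le\deg^*w$. The move then changes the sum of the squared degrees by $2(\deg^*w-\deg^*v)\ge0$. Along a chain between $\T$ and $\T'$, all these changes must vanish. For the first move, this means that $\deg v=\deg w+1$ in the initial tree, which is excluded.
\end{proof}

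\begin{deff}[Mirror]
A \emph{mirror} in $\T$ consists of two disjoint subtrees $L$ and $\bar L$, an isomorphism $z\mapsto\bar z$ from $L$ to $\bar L$, and a vertex $r$ of $L$, such that $r$ and $\bar r$ either are adjacent or have a common neighbour $o$ outside $L\cup\bar L$. We denote by $R$ the mirror, and also the subtree formed by $L$, $\bar L$ and the path from $r$ to $\bar r$.

Each edge $e$ of $L$ is paired with its image $\bar e$. If $o$ is present, $e=(o,r)$ is paired with $\bar e=(o,\bar r)$. A \emph{branch at} a vertex $z$ of $R$ is a component of $\T-R$ adjacent to $z$, together with the edge joining it to $z$.
\end{deff}

\begin{deff}[Polarization]
The \emph{polarization} $\W^R$ of $\W$ in a mirror $R$ is obtained as follows:
\begin{enumerate}
\item[(i)] for each $z\in L$, every branch at $\bar z$ is moved to $z$, with its weights and parameters;
\item[(ii)] for each $z\in L$, the larger of $a_z,a_{\bar z}$ is given to $z$ and the smaller to $\bar z$;
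\item[(iii)] for each pair of edges, the larger of $\alpha_e,\alpha_{\bar e}$ is given to $e$ and the smaller to $\bar e$.
\end{enumerate}
We say that $\W$ is \emph{polarized} in $R$ if $\W^R=\W$.
\end{deff}

The branches and the parameters need not be symmetric in any way. Figure~\ref{fig:polar} shows a polarization between two trees to which Proposition~\ref{prop:antichain} applies.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[thick,
 m/.style={circle,draw,minimum size=4.5mm,inner sep=0pt,font=\scriptsize},
 b/.style={circle,draw,fill=black!35,minimum size=2.5mm,inner sep=0pt}]
\node[m] (r) at (0,0) {$r$}; \node[m] (rr) at (1,0) {$\bar r$};
\node[m] (y) at (-0.7,0.5) {$y$}; \node[m] (z) at (-0.7,-0.5) {$z$};
\node[m] (yy) at (1.7,0.5) {$\bar y$}; \node[m] (zz) at (1.7,-0.5) {$\bar z$};
\node[b] (p1) at (-1.5,0.75) {}; \node[b] (p2) at (-1.5,0.25) {};
\node[b] (p3) at (2.5,-0.25) {}; \node[b] (p4) at (2.5,-0.75) {};
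\draw (r)--(rr) (r)--(y) (r)--(z) (rr)--(yy) (rr)--(zz) (y)--(p1) (y)--(p2) (zz)--(p3) (zz)--(p4);
\draw[->] (3.3,0)--(4.2,0);
\begin{scope}[xshift=6.5cm]
\node[m] (R) at (0,0) {$r$}; \node[m] (RR) at (1,0) {$\bar r$};
\node[m] (Y) at (-0.7,0.5) {$y$}; \node[m] (Z) at (-0.7,-0.5) {$z$};
\node[m] (YY) at (1.7,0.5) {$\bar y$}; \node[m] (ZZ) at (1.7,-0.5) {$\bar z$};
\node[b] (q1) at (-1.5,0.75) {}; \node[b] (q2) at (-1.5,0.25) {};
\node[b] (q3) at (-1.5,-0.25) {}; \node[b] (q4) at (-1.5,-0.75) {};
\draw (R)--(RR) (R)--(Y) (R)--(Z) (RR)--(YY) (RR)--(ZZ) (Y)--(q1) (Y)--(q2) (Z)--(q3) (Z)--(q4);
\end{scope}
\end{tikzpicture}
\caption{A polarization with $L=\{r,y,z\}$. The branches are shaded.}
\label{fig:polar}
\end{figure}

\begin{theorem}[Polarization inequality]\label{th:polar}
In model (P) or model (K), let $\W$ be a network and $R$ a mirror in its tree.
\begin{enumerate}
\item[(a)] We have $S(\W)\cx S(\W^R)$.
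\item[(b)] If $\W$ is polarized in $R$, then $(X_{\bar z},S(\W))\sm(X_z,S(\W))$ for every $z\in L$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:P} for model (P) and Appendix~\ref{app:K} for model (K).
\end{proof}

The \emph{generalized tree shift} of \citet{csikvari} takes a path whose interior vertices have degree two and moves all branches at one end to the other end. At the end of their Section~4, \citet{source} exhibit a shift for which their criterion fails, and suggest that the convex ordering should hold nonetheless. It does, for every shift.

\begin{cor}\label{cor:gts}
Consider unit weights in model (K), or in model (P) with equal edge parameters. If $\T'$ is obtained from $\T$ by generalized tree shifts, then $M\cx M'$. In particular, for every $d$, the series tree minimizes and the star maximizes $M$ in convex order among trees with $d$ vertices.
\end{cor}

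\begin{proof}
A path with its reversal is a mirror, and the shift is the polarization in that mirror. By \citet[Corollary~2.5]{csikvari}, the series tree is the only minimal element, and the star the only maximal element, of the finite poset generated by shifts.
\end{proof}

Condition (\ref{eq:tp2}) depends only on the order of the states. Among such conditions, it is exactly what Theorem~\ref{th:polar}(a) requires, at least for strictly positive densities on a finite set.

\begin{theorem}[Necessity of total positivity]\label{th:necessity}
Let $\bs X$ have density (\ref{eq:density}), where $I=\{1,\dots,n\}$, the measure $\mu$ charges every point, and $k$ is strictly positive, symmetric and normalized as in model (K), but not assumed TP$_2$. Put $S_f(\W)=\sum_va_vf(X_v)$. Then $k$ is TP$_2$ if and only if $S_f(\W)\cx S_f(\W^R)$ for every strictly increasing $f$, every network $\W$ and every mirror $R$. If $k$ is not TP$_2$, the ordering already fails on the series tree with four vertices.
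\end{theorem}

\begin{proof}
If $k$ is TP$_2$, then $(f(X_v),\,v\in\V)$ follows model (K), and Theorem~\ref{th:polar} applies.

Suppose instead that $\delta=k(s,t)k(s',t')-k(s,t')k(s',t)<0$ for some $s<s'$ and $t<t'$. Take $f(i)=3^i$ and $Y_v=f(X_v)$. On the path with successive vertices $3,1,2,4$, use the weights $(a_1,a_2,a_3,a_4)=(\sqrt2+\varepsilon,\sqrt2,1,1+\varepsilon)$, $\varepsilon>0$, and the mirror with $L=\{1,3\}$, $\bar1=2$, $\bar3=4$. With $Z=\sqrt2(Y_1+Y_2)+Y_3+Y_4$,
\[
S_f(\W)=Z+\varepsilon(Y_1+Y_4),\qquad S_f(\W^R)=Z+\varepsilon(Y_1+Y_3).
\]
Since $\sqrt2$ is irrational, $Z$ determines $Y_1+Y_2$ and $Y_3+Y_4$, whose expansions in base $3$ determine the unordered pairs of states. Hence the event $A$ that $\{X_1,X_2\}=\{s,s'\}$ and $\{X_3,X_4\}=\{t,t'\}$ has the form $\{Z=z_0\}$.

Choose a smooth convex $\varphi$ with $\varphi''(z_0)=2$ and $\varphi''=0$ at the finitely many other values of $Z$. Taylor's formula gives
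\[
\E[\varphi(S_f(\W^R))-\varphi(S_f(\W))]=\varepsilon\,\E[\varphi'(Z)(Y_3-Y_4)]+\varepsilon^2\,\E\big[\mathbf 1_A\big(Y_3^2-Y_4^2+2Y_1(Y_3-Y_4)\big)\big]+o(\varepsilon^2).
\]
Reversing the path preserves $Z$ and the distribution of $\bs X$. The coefficient of $\varepsilon$ therefore vanishes, and that of $\varepsilon^2$ equals
\[
\E[\mathbf 1_A(Y_1-Y_2)(Y_3-Y_4)]=2\mu(s)\mu(s')\mu(t)\mu(t')\,k(s,s')\,(3^{s'}-3^s)(3^{t'}-3^t)\,\delta<0 .
\]
The ordering fails for small $\varepsilon$.
\end{proof}

\section{Riskiest networks and their central vertices}
\label{sect:greedy}

For vectors of the same length and the same sum, write $\bs x\prec\bs y$ if, for each $j$, the $j$ largest entries of $\bs x$ have a sum at most that of the $j$ largest entries of $\bs y$. This is majorization; see \citet{moa}.

\begin{deff}[Greedy network]
Let $d\ge2$, and let $\pi_1\ge\dots\ge\pi_d\ge1$ be integers with sum $2d-2$. The \emph{greedy tree} of $\bs\pi$ has vertices $1,\dots,d$ and root $1$. The children of $1$ are the next $\pi_1$ labels; then, for $i=2,3,\dots$, the children of $i$ are the next $\pi_i-1$ unused labels. The network $\G(\bs\pi,\bs\beta,\bs b)$ is this tree with weight $b_i$ on vertex $i$ and parameter $\beta_i$ on the edge $(\pa(i),i)$, $i\ge2$.
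\end{deff}

\begin{theorem}[Riskiest network]\label{th:greedy}
In model (P) or model (K), let $\G=\G(\bs\pi,\bs\beta,\bs b)$, with $b_1\ge\dots\ge b_d\ge0$ and $1>\beta_2\ge\dots\ge\beta_d>0$.
\begin{enumerate}
\item[(a)] Let $\W=(\T,\bs\alpha,\bs a)$ have $d$ vertices, degree sequence majorized by $\bs\pi$, and weights $\bs a\prec\bs b$. In model (P), assume also that the product of the $j$ largest $\alpha_e$ is at most $\beta_2\cdots\beta_{j+1}$, for $j=1,\dots,d-1$. Then
\[
S(\W)\cx S(\G).
\]
\item[(b)] For the MRF on $\G$, with $S=S(\G)$,
\[
(X_d,S)\sm(X_{d-1},S)\sm\cdots\sm(X_1,S).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:greedy}.
\end{proof}

The bound in (a) is attained, since $\G$ satisfies the constraints. The maximizer does not depend on $\lambda$, on $(\mu,k)$ or on the convex function used to measure risk. When $k\equiv1$, part (a) reduces to the inequality of \citet{proschan} for weighted sums of independent and identically distributed variables. For shapes alone, we obtain the following.

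\begin{cor}\label{cor:shapes}
Consider unit weights in model (K), or in model (P) with equal edge parameters. Among trees with $d$ vertices, $M$ is greatest in convex order:
\begin{enumerate}
\item[(a)] for a given degree sequence, on the greedy tree;
\item[(b)] for maximum degree at most $\Delta$, $2\le\Delta\le d-1$, on the greedy tree whose degrees have the form $(\Delta,\dots,\Delta,\rho,1,\dots,1)$ with $1\le\rho<\Delta$;
\item[(c)] for at most $\ell$ leaves, $2\le\ell\le d-1$, on the tree made of $\ell$ paths issuing from one vertex, with lengths differing by at most one.
\end{enumerate}
\end{cor}

\begin{proof}
We apply Theorem~\ref{th:greedy}(a), which gives (a) directly. In (b), the $j$ largest degrees sum to at most $\min(j\Delta,\,d-2+j)$, and the stated sequence attains these bounds. In (c), the $j$ smallest degrees sum to at least $j+(j-\ell)_+$. These bounds are attained, for all $j<d$, by $(\ell,2,\dots,2,1,\dots,1)$ with $\ell$ ones, whose greedy tree is the one described.
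\end{proof}

For instance, the shapes with $d$ vertices and all degrees in $\{1,3\}$ are pairwise incomparable under $\sha$, yet one of them dominates all the others in convex order. There is no counterpart of Corollary~\ref{cor:shapes}(a) for the least risky shape.

\begin{ex}
In model (P) with equal edge parameters, $\mathrm{Var}(M)=\lambda\sum_{u,v}\alpha^{\mathrm{dist}(u,v)}$. Take the degrees $(3,3,3,2,2,1,1,1,1,1)$. They fix the numbers of pairs at distance one and two. The number of pairs at distance three is $\sum(\deg u-1)(\deg v-1)$, summed over the four edges $(u,v)$ that contain no leaf. It is at least $1+2+2+4=9$ if the two vertices of degree two are adjacent. Otherwise it is at least $8$, with equality only for the tree whose non-leaf vertices form a path with degrees $3,2,3,2,3$. That tree is therefore the unique minimizer of the variance for small $\alpha$. However, the sum of its distances over unordered pairs is $135$, against $136$ for the path with degrees $3,2,2,3,3$. The latter has smaller variance for $\alpha$ close to $1$. No shape with these degrees is least risky for all $\alpha$.
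\end{ex}

The greedy tree is known to be extremal for many graph invariants. For a given degree sequence, it minimizes the sum of distances \citep{wang,zhang} and maximizes the spectral radius \citep{biyikoglu}; \citet{tan} treats the spectral radius with edge weights. \citet{andriantiana} cover a large class of invariants through real-valued recurrences, and also allow majorized degree sequences. \citet{schmuck} prove that the greedy tree maximizes $\sum_{u,v}h(\mathrm{dist}(u,v))$ for nonnegative nonincreasing $h$, which gives Corollary~\ref{cor:shapes}(a) for the variance in model (P). The inequality of \citet{pruss} similarly compares variances when weights are rearranged on a regular tree.

The exchange argument of \citet{andriantiana} sorts branches according to a real number. Here a branch is described by a distribution, and two branches need not be stochastically comparable. Theorem~\ref{th:polar} avoids this obstacle, because it never compares one branch with another.

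\section{Conclusion}

For the Poisson family, we have turned the single-branch criterion of \citet{source} into an equivalence, the ordering being required at every mean. We have also proved a convex ordering for simultaneous moves, in that family and for MRFs with a common symmetric TP$_2$ edge density. It yields a riskiest network under majorization constraints and a complete ranking of the vertices of that network.

\bigskip

Two problems remain. Theorem~\ref{th:one} does not characterize the ordering at one fixed value of $\lambda$. Also, model (K) uses the same density on every edge, and we do not know whether Theorem~\ref{th:polar} holds for Ising models with unequal edge correlations.

\appendix

\section{Proof of Theorem~\ref{th:polar} in model (P)}
\label{app:P}

Fix $\varphi\in\Phi$. On any tree with nonnegative vertex weights, let $\Gamma(\omega)=\sum_C\varphi(a(C))$, where $\omega$ is the set of open edges. Opening one more edge increases $\Gamma$ by $\varphi(s+t)-\varphi(s)-\varphi(t)$, where $s$ and $t$ are the weights of the two distinct clusters at its ends. By convexity, this increment is nondecreasing in $s,t\ge0$, and it vanishes at $s=0$. Moreover, $s$ and $t$ are nondecreasing in $\omega$. Hence $\Gamma$ is nondecreasing and supermodular.

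Let $g(\bs p)$ be the expectation of $\Gamma$ when the edges are open independently with probabilities $p_e\in[0,1]$. Using one uniform variable per edge to couple all values of $\bs p$, we see that $g$ is nondecreasing and that
\begin{equation}\label{eq:super}
g(\bs p)+g(\bar{\bs p})\le g(\bs p\vee\bar{\bs p})+g(\bs p\wedge\bar{\bs p}),
\end{equation}
where $\vee$ and $\wedge$ are the componentwise maximum and minimum.

\bigskip
\noindent\textbf{Part (a).} By Lemma~\ref{lem:psi}, it suffices to prove $\Psi_\varphi(\W)\le\Psi_\varphi(\W^R)$. We use induction on the number of vertices of $L$, for all networks at once. Let $J$ be the event that the path from $r$ to $\bar r$ is open. It has the same probability in $\W$ and in $\W^R$, so we may compare the conditional expectations of $\Gamma$ given $J$ and given $J^c$.

\medskip
\emph{Given $J$.} In both networks, contract the path from $r$ to $\bar r$ to one vertex $o'$, adding up the weights. The conditional expectations are the values of $\Psi_\varphi$ on the contracted networks. If $L=\{r\}$, these networks coincide. Otherwise, each component of $L-r$ forms a mirror with its image, with common neighbour $o'$. Polarizing in one of these mirrors does not affect the others, which lie in branches at $o'$. Polarizing in all of them in turn transforms the contraction of $\W$ into that of $\W^R$. Each component is smaller than $L$, so the induction hypothesis gives the inequality.

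\medskip
\emph{Given $J^c$.} If $o$ is present, condition also on the edges of the branches at $o$. Add to $a_o$ the weight that these edges connect to $o$, and discard those branches; their other clusters contribute equally to both networks.

The \emph{left half} consists of $L$, the branches at its vertices and, if $o$ is present, $o$ with the edge $(o,r)$. Define the \emph{right half} from $\bar L$ in the same way. On $J^c$, the value of $\Gamma$ is the sum of its values on the two halves, minus $\varphi(a_o)$ if $o$ is present. Indeed, $o$ is then isolated in at least one half. Given $J^c$, the edges within each half remain independent. Their probabilities are unchanged, except that $e=(o,r)$ and $\bar e=(o,\bar r)$ are open with probabilities
\begin{equation}\label{eq:cond}
\frac{\alpha_e(1-\alpha_{\bar e})}{1-\alpha_e\alpha_{\bar e}}\qquad\text{and}\qquad\frac{\alpha_{\bar e}(1-\alpha_e)}{1-\alpha_e\alpha_{\bar e}} .
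\end{equation}

We now represent both halves on one tree $U$. Start from the left half, and attach to each $z\in L$ the branches at $\bar z$. Replace the weight of $z$ by $\min(a_z,a_{\bar z})$, and attach to $z$ an extra leaf of weight $|a_z-a_{\bar z}|$. Define $\bs p$ on the edges of $U$ as follows. Edges of the left half have their conditional probabilities, edges of branches taken from the right half have probability $0$, and the edge to the extra leaf at $z$ has probability $\mathbf 1_{\{a_z>a_{\bar z}\}}$. Define $\bar{\bs p}$ symmetrically from the right half, identifying each $\bar z$ with $z$.

Under $\bs p$, the cluster weights of $U$ are those of the left half, together with the weights of the unused vertices, which are isolated. The same holds for $\bar{\bs p}$ and the right half. Each branch vertex, and each extra leaf of positive weight, is unused exactly once. Therefore, with $g$ defined on $U$,
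\[
\E_{\W}[\Gamma\mid J^c]=g(\bs p)+g(\bar{\bs p})-\kappa,
\]
where $\kappa$ is the sum of $\varphi$ over the weights of the vertices of $U$ outside $L$, including $o$.

In $\W^R$, the left half has all the branches, the larger weights and the larger parameters. The probabilities in (\ref{eq:cond}) are ordered like $\alpha_e$ and $\alpha_{\bar e}$, and are exchanged with them. Hence
\[
\E_{\W^R}[\Gamma\mid J^c]=g(\bs p\vee\bar{\bs p})+g(\bs p\wedge\bar{\bs p})-\kappa ,
\]
and (\ref{eq:super}) completes the induction.

\bigskip
\noindent\textbf{Part (b).} Let $H_v$ now be the weight of the cluster of $v$ in $\W$. Attach to $\bar z$ a new leaf of weight $\varepsilon>0$, by an edge with parameter $\frac12$. Since $\W$ is polarized, polarizing the enlarged network only moves this leaf to $z$. By part (a) and (\ref{eq:attach}),
\[
\E[\varphi_c(H_{\bar z}+\varepsilon)-\varphi_c(H_{\bar z})]\le\E[\varphi_c(H_z+\varepsilon)-\varphi_c(H_z)],\qquad c\ge0 .
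\]
Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $\Pr(H_{\bar z}\ge c)\le\Pr(H_z\ge c)$, that is, $H_{\bar z}\st H_z$.

With unit weights, the conclusion is now Theorem~2 of \citet{source}. For general weights, (\ref{eq:pgf}) shows that $(X_v,S(\W))$ is compound Poisson with jump measure $\lambda\nu_v$, where
\[
\int\zeta\,\mathrm d\nu_v=\E\Big[\sum_C\zeta(\mathbf 1_{\{v\in C\}},a(C))\Big]=\E\Big[\sum_C\zeta(0,a(C))\Big]+\E[\zeta(1,H_v)-\zeta(0,H_v)] .
\]
If $\zeta$ is supermodular, then $\zeta(1,\cdot)-\zeta(0,\cdot)$ is nondecreasing. The measures $\nu_{\bar z}$ and $\nu_z$ have the same mass, so the normalized jump distributions are ordered by $\sm$. The order passes to Poisson sums of independent jumps. \hfill$\square$

\section{Proof of Theorem~\ref{th:polar} in model (K)}
\label{app:K}

We use the FKG inequality \citep{fkg}: if a probability $\rho$ on $\{-1,1\}^L$ satisfies
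\begin{equation}\label{eq:lattice}
\rho(\sigma\vee\sigma')\,\rho(\sigma\wedge\sigma')\ge\rho(\sigma)\,\rho(\sigma')\qquad\text{for all }\sigma,\sigma',
\end{equation}
then any two nondecreasing functions have nonnegative covariance under $\rho$.

\bigskip
\noindent\textbf{Step 1: reduction to the mirror.} Integrating (\ref{eq:tp2}) over $t\le c<t'$ shows that the distribution $k(s,t)\mu(\mathrm dt)$ is stochastically nondecreasing in $s$. Given $\bs X_R$, the branches are independent. The distribution of the weighted sum over a branch depends only on the value $s$ at the vertex to which it is attached. By induction on the depth of the branch, it is stochastically nondecreasing in $s$.

Represent each branch sum by its conditional quantile function, evaluated at an independent uniform variable. Use the same $\bs X_R$ and the same uniform variables for $\W$ and $\W^R$, and condition on the uniform variables. Each branch then contributes a fixed nondecreasing function of the value at its point of attachment.

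For $z\in L$, put $m_z=\min(a_z,a_{\bar z})$. Let $f_z(s)$ be $(a_z-m_z)s$ plus the functions of the branches at $z$, and let $g_z(s)$ be $(a_{\bar z}-m_z)s$ plus those of the branches at $\bar z$. These functions are nondecreasing, and
\begin{equation}\label{eq:split}
S(\W)=Z+\sum_{z\in L}f_z(X_z)+\sum_{z\in L}g_z(X_{\bar z}),\qquad S(\W^R)=Z+\sum_{z\in L}f_z(X_z)+\sum_{z\in L}g_z(X_z).
\end{equation}
Here $Z$ is $\sum_{z\in L}m_z(X_z+X_{\bar z})$ plus, if $o$ is present, the contribution of $o$ and its branches. It is unchanged when any $X_z$ is exchanged with $X_{\bar z}$.

\bigskip
\noindent\textbf{Step 2: conditioning on unordered pairs.} For $\bs x\in I^R$ and $z\in L$, let $x_z^+=\max(x_z,x_{\bar z})$ and $x_z^-=\min(x_z,x_{\bar z})$. For $\sigma\in\{-1,1\}^L$, let $\bs x^\sigma$ have the values $(x_z^+,x_z^-)$ at $(z,\bar z)$ if $\sigma_z=1$, and $(x_z^-,x_z^+)$ if $\sigma_z=-1$; the value at $o$ is kept. Let $D$ be the density of $\bs X_R$. Exchanges of coordinates preserve $\mu^{\otimes R}$, so for measurable $h\ge0$,
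\begin{equation}\label{eq:average}
\E[h(\bs X_R)]=\int2^{-|L|}\sum_\sigma h(\bs x^\sigma)D(\bs x^\sigma)\,\mu^{\otimes R}(\mathrm d\bs x).
\end{equation}

Fix $\bs x$ with $\sum_\sigma D(\bs x^\sigma)>0$, and let $\rho(\sigma)$ be the probability proportional to $D(\bs x^\sigma)$. The factor of $D(\bs x^\sigma)$ coming from the path between $r$ and $\bar r$ is $k(x_r^+,x_r^-)$ or $k(x_o,x_r^+)k(x_o,x_r^-)$, and does not depend on $\sigma$. An edge $(y,z)$ of $L$ and its image together give the factor
\[
k(x_y^+,x_z^+)\,k(x_y^-,x_z^-)\ \text{ if }\sigma_y=\sigma_z,\qquad k(x_y^+,x_z^-)\,k(x_y^-,x_z^+)\ \text{ if }\sigma_y\ne\sigma_z .
\]
By (\ref{eq:tp2}), the first value is at least the second. Each such factor therefore satisfies (\ref{eq:lattice}), and so does $\rho$. Also, $\rho(-\sigma)=\rho(\sigma)$. For nondecreasing real functions $F$ and $G$ of $\sigma$, two applications of the FKG inequality give
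\[
\rho\big(F(\sigma)>s,\,G(-\sigma)>t\big)\le\rho\big(F(\sigma)>s\big)\,\rho\big(G(\sigma)>t\big)\le\rho\big(F(\sigma)>s,\,G(\sigma)>t\big).
\]
The marginals agree, so under $\rho$,
\begin{equation}\label{eq:signs}
(F(\sigma),G(-\sigma))\sm(F(\sigma),G(\sigma)).
\end{equation}

\bigskip
\noindent\textbf{Step 3: the two orderings.} Note that $x^\sigma_{\bar z}=x^{-\sigma}_z$, and that $Z$ does not depend on $\sigma$. Take $F(\sigma)=\sum_zf_z(x_z^\sigma)$.

For (a), take $G(\sigma)=\sum_zg_z(x^\sigma_z)$ and apply (\ref{eq:signs}) to the supermodular function $(s,t)\mapsto\varphi_c(Z+s+t)$. Integrate using (\ref{eq:average}), and then over the uniform variables. By (\ref{eq:split}), we obtain $\E[\varphi_c(S(\W))]\le\E[\varphi_c(S(\W^R))]$ for all real $c$. The two sums have the same finite mean, which proves (a).

For (b), all $g_z$ vanish. Take $G(\sigma)=x_z^\sigma$ and the supermodular function $(s,t)\mapsto\mathbf 1_{\{Z+s>c\}}\mathbf 1_{\{t>c'\}}$. The same integration gives
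\[
\Pr(X_{\bar z}>c',\,S(\W)>c)\le\Pr(X_z>c',\,S(\W)>c).
\]
Since $X_z$ and $X_{\bar z}$ have the same distribution, this proves (b). \hfill$\square$

\section{Proof of Theorem~\ref{th:greedy}}
\label{app:greedy}

Call a mirror \emph{full} if there is no $z\in L$ such that both $z$ and $\bar z$ carry a branch. Polarization in a full mirror keeps or exchanges the degrees of $z$ and $\bar z$, so it preserves the degree sequence. Every path with at least one edge, with its reversal, extends to a full mirror: as long as some $z$ and $\bar z$ both carry a branch, add one outside neighbour of each to the mirror and pair these two vertices.

Call a network \emph{stable} if it is polarized in every full mirror, possibly after exchanging the roles of $L$ and $\bar L$. Call it \emph{generic} if its weights are positive and distinct and its edge parameters are distinct. The following lemma is a weighted analogue of the exchange characterizations of greedy trees in \citet{schmuck} and \citet{andriantiana}. Its first part uses their concavity argument for the sum of distances.

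\begin{lem}\label{lem:stable}
Finitely many polarizations in full mirrors make any generic network stable. A stable generic network is isomorphic to $\G(\bs\pi,\bs\alpha^\downarrow,\bs a^\downarrow)$, where $\bs\pi$ is its degree sequence and $\downarrow$ denotes decreasing rearrangement.
\end{lem}

\begin{proof}
Put a mass $a_v$ on each vertex $v$ and a mass $\alpha_e$ at the midpoint of each edge $e$, and let $m$ be the total mass. Cutting a half-edge $h$ separates masses $s_h$ and $m-s_h$. Let $Q=\sum_hs_h(m-s_h)$.

Polarization does not change the terms of half-edges in branches. The half-edges of $R$ are paired by reflection about its centre, which is $o$ or the midpoint of $(r,\bar r)$. Let $s$ and $\bar s$ be the masses beyond two paired half-edges, as seen from the centre. They become $s^*$ and $s+\bar s-s^*$, with $s^*\ge\max(s,\bar s)$. By strict concavity, the contribution of this pair to $Q$ does not increase, and it decreases if $s^*>\max(s,\bar s)$. For the pair adjacent to the centre, $s^*=\max(s,\bar s)$ only if the network is already polarized in one of the two orientations. Thus $Q$ can be decreased whenever the network is not stable. Only finitely many networks can be reached, which proves the first claim.

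Now let the network be stable and generic. Extending a path $z_0,\dots,z_n$ to a full mirror gives the following property: if $a_{z_i}>a_{z_{n-i}}$ for some $i<n/2$, then
\begin{equation}\label{eq:path}
a_{z_i}>a_{z_{n-i}},\qquad\deg z_i\ge\deg z_{n-i},\qquad\alpha_{(z_i,z_{i+1})}\ge\alpha_{(z_{n-i},z_{n-i-1})}\qquad\text{for all }i<n/2 .
\end{equation}
Label the vertices $1,\dots,d$ by decreasing weight, and take $1$ as the root. By (\ref{eq:path}), degrees are nonincreasing in the label, so vertex $i$ has degree $\pi_i$.

We claim that $\pa(v)<v$ for $v>1$. Otherwise, let $z_0=1,\dots,z_j=\pa(v),z_{j+1}=v$ be the path from the root, with $a_{z_{j+1}}>a_{z_j}$. For $i=0,\dots,j-1$ in turn, apply (\ref{eq:path}) to the path from $z_{j+1+i}$ back to $z_{j-i}$. It gives $\deg z_{j+1+i}\ge\deg z_{j-i}\ge2$, so the path can be prolonged by a vertex $z_{j+2+i}$. A last application gives $a_{z_{2j+1}}>a_{z_0}$, which is impossible.

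Next, let $1<u<v$ and write $e_u=(\pa(u),u)$. We claim that $\pa(u)\le\pa(v)$ and $\alpha_{e_u}\ge\alpha_{e_v}$. By the previous claim, $v$ is not an ancestor of $u$. If $u$ is an ancestor of $v$, then $\pa(u)<u\le\pa(v)$, and (\ref{eq:path}) for the path from $\pa(u)$ to $v$ compares the two parameters. Otherwise, the path from $u$ to $v$ starts with $e_u$ and ends with $e_v$, and (\ref{eq:path}) gives both inequalities.

The map $\pa$ is thus nondecreasing and vertex $i$ has degree $\pi_i$, which is the definition of the greedy tree. The weights and the parameters decrease with the label.
\end{proof}

\noindent\textbf{Part (a), Step 1: degrees and arrangement.} We show that every network whose degree sequence is majorized by $\bs\pi$ satisfies
\begin{equation}\label{eq:step1}
S(\T,\bs\alpha,\bs a)\cx S(\G(\bs\pi,\bs\alpha^\downarrow,\bs a^\downarrow)).
\end{equation}
Suppose that its nonincreasing degree sequence $\bs\delta$ differs from $\bs\pi$. Let $i$ be the first index where they differ, and $j$ the first later index where their partial sums agree. Then $\delta_i<\pi_i$ and $\delta_j>\pi_j\ge1$, and $\delta_{j+1}\le\pi_{j+1}$ if $j<d$. Raising $\delta_i$ by one and lowering $\delta_j$ by one therefore gives a nonincreasing sequence that is still majorized by $\bs\pi$.

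This change is realized by a polarization. Take distinct vertices $u$ and $v$ of degrees $\delta_i\ge\delta_j\ge2$, and start with the path between them, with $u\in L$ and $\bar u=v$. Pair $\delta_j-2$ neighbours of $v$ off the path with as many neighbours of $u$ off the path. Then extend the mirror as far as possible at all pairs other than $(u,v)$. Polarization moves exactly one branch from $v$ to $u$, and keeps or exchanges the degrees in every other pair. After finitely many repetitions, the degree sequence is $\bs\pi$.

Now choose generic auxiliary weights and parameters that rank the vertices and edges consistently with the true ones, and let each true value travel with its auxiliary value. A polarization of the auxiliary network is then a polarization of the true one. Lemma~\ref{lem:stable} and Theorem~\ref{th:polar}(a) give (\ref{eq:step1}).

\bigskip
\noindent\textbf{Step 2: weights.} Since $\bs a\prec\bs b$, the vector $\bs a$ is a convex combination of permutations of $\bs b$ \citep[Chapter~2]{moa}. The map $\bs a\mapsto\E[\varphi_c(\sum_va_vX_v)]$ is convex. Applying (\ref{eq:step1}) to each permutation of $\bs b$ yields
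\[
S(\W)\cx S(\G(\bs\pi,\bs\alpha^\downarrow,\bs b)).
\]
This proves (a) in model (K).

\bigskip
\noindent\textbf{Step 3: edge parameters in model (P).} Fix $\varphi\in\Phi$, and let $g(\bs\gamma)=\Psi_\varphi(\G(\bs\pi,\bs\gamma,\bs b))$ for $\bs\gamma=(\gamma_2,\dots,\gamma_d)$. This polynomial is affine in each coordinate, and it is nondecreasing on $[0,1]^{d-1}$ by Appendix~\ref{app:P}. Put $D_i=\gamma_i\,\partial g/\partial\gamma_i\ge0$.

Let $\bs\gamma\in(0,1)^{d-1}$ be strictly decreasing, and let $i<j$. With the other coordinates fixed, write
\[
g=c_0+c_i\gamma_i+c_j\gamma_j+c_{ij}\gamma_i\gamma_j .
\]
Monotonicity gives $c_j\ge0$. By (\ref{eq:step1}), which holds for every $\lambda$, and Lemma~\ref{lem:psi}, exchanging $\gamma_i$ and $\gamma_j$ does not increase $g$. Hence $c_i\ge c_j$, and $D_i-D_j=c_i\gamma_i-c_j\gamma_j\ge0$. By continuity, $D_2\ge\dots\ge D_d\ge0$ at every nonincreasing $\bs\gamma$.

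Index $\bs\alpha^\downarrow$ by $2,\dots,d$, and put $\gamma_i(t)=(\alpha_i^\downarrow)^{1-t}\beta_i^{\,t}$ for $t\in[0,1]$. This vector is nonincreasing in $i$. With $D_{d+1}=0$, summation by parts gives
\[
\frac{\mathrm d}{\mathrm dt}\,g(\bs\gamma(t))=\sum_{i=2}^dD_i\log\frac{\beta_i}{\alpha_i^\downarrow}=\sum_{j=2}^d(D_j-D_{j+1})\log\frac{\beta_2\cdots\beta_j}{\alpha_2^\downarrow\cdots\alpha_j^\downarrow}\ge0 .
\]
Thus $g(\bs\alpha^\downarrow)\le g(\bs\beta)$. Lemma~\ref{lem:psi} and Step~2 prove (a) in model (P).

\bigskip
\noindent\textbf{Part (b).} Suppose first that $\G$ is generic. By Lemma~\ref{lem:stable}, it can be transformed into a stable network, and that network is isomorphic to $\G$. Hence $\G$ is stable. For $i<j$, extend the path from $i$ to $j$ to a full mirror $R$ with $i\in L$ and $\bar i=j$. Since $b_i>b_j$, the network is polarized in $R$ with this orientation. Consequently, no vertex of $\bar L$ carries a branch, and in each pair of vertices or edges the one on the side of $L$ has the smaller index. These properties do not involve the values of $\bs b$ and $\bs\beta$, so $\G$ is polarized in $R$ for all nonincreasing $\bs b$ and $\bs\beta$. Theorem~\ref{th:polar}(b) gives $(X_j,S)\sm(X_i,S)$. \hfill$\square$

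\end{document}
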